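# A Comparison Theorem for Empirical Processes of Negatively Regression Dependent Biased Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare the empirical process of a real-valued, identically distributed, negatively regression dependent sample with that of an independent sample. For every countable class of Borel sets, the supremum satisfies Talagrand's upper tail inequality up to universal constants, with its expectation replaced by that of an independent process with Laplace multipliers. No monotonicity, entropy or Vapnik–Chervonenkis condition is imposed. Multipliers with lighter than exponential tails do not suffice, and the inequality fails under negative association. For classes of functions we prove the comparison with a logarithmic loss. As consequences, countable Donsker classes of sets remain asymptotically equicontinuous, and a minimum distance density estimator satisfies an $L^1$ oracle inequality when the biasing function is bounded above and below.

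**Keywords:** negative regression; empirical process; comparison theorem; biased sample; density estimation

**MSC:** 60E15, 60F17, 62G07

## 1. Introduction

Suppose that a density $g$ on $[0,1]$ is to be estimated from observations $Y_1,\dots,Y_n$ whose common density is

$$f(y)=\frac{\eta(y)g(y)}{\mu},\qquad \mu=\int_0^1\eta g, \tag{1}$$

where the biasing function $\eta$ is known. The independent case is well understood [1,2]. Ye, Liu and Yu [3] studied block thresholding for negatively associated (NA) samples, in which nondecreasing functions of disjoint groups of observations are nonpositively correlated [4]. Their central step is a large deviation bound for the supremum of an empirical process, obtained by passing to independent copies of the data.

Shao's comparison theorem [5], which they use for this purpose, concerns a single sum of NA variables and its running maximum. It does not cover suprema of sums of nonmonotone functions, and Example 2 below shows that NA alone cannot give such a comparison. This raises the question of whether some classical form of negative dependence allows *every* empirical process to be compared with an independent one. We study the following condition.

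**Definition 1.** Real random variables $Y_1,\dots,Y_n$ are *negatively regression dependent* (NRD) if, for every $j$, every index set $S\not\ni j$ and every real $s$, the probability $\mathbb P(Y_j>s\mid Y_S)$ is a coordinatewise nonincreasing function of $Y_S$ on a Borel set of full measure.

For two variables, the notion is due to Lehmann [6]. Definition 1 is the one-coordinate form of the negative regression property of Dubhashi and Ranjan [7], so our results apply under that property as well. Neither that property nor NA implies the other [8], but the standard NA families listed in [3] are NRD (Example 1).

Hoeffding [9] proved a convex comparison for sampling without replacement. For binary variables, concentration inequalities were obtained by Pemantle and Peres [10] and Adamczak and Polaczyk [11] under stochastic covering, and by Garbe and Vondrák [12] under negative regression. These are the closest results that we know. Every function of one binary variable is monotone, whereas a Borel subset of the line need have no relation to its order.

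We prove a comparison for arbitrary countable classes of sets, in the form of Talagrand's inequality [13]. The proof has two main parts. The first is a Hellinger estimate, on arbitrary product sets, for the mixed derivative of a separately concave function. The second converts this estimate into a comparison of generating functions of hereditary properties.

## 2. Notations and Assumptions

The letter $L$ denotes universal constants, and $[n]=\{1,\dots,n\}$. Let $m_t$ be the law of $Y_t$, and let $Y_1^*,\dots,Y_n^*$ be independent with $Y_t^*\sim m_t$. We use the following assumptions.

(A1) $Y_1,\dots,Y_n$ are NRD.

(A2) All the $m_t$ equal one law $P$.

(A3) $P$ has the density (1), and $0<c_1\le\eta\le c_2$.

Let $\zeta_t$ be independent variables with density $e^{-|x|}/2$, independent of the $Y_t^*$, and let $\varepsilon_t$ be their signs. Under (A2), for a countable class $\mathcal F$ of integrable Borel functions, put

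$$Z_n(\mathcal F)=\sup_{\varphi\in\mathcal F}\Big|\sum_{t=1}^n(\varphi(Y_t)-P\varphi)\Big|,\qquad R_n(\mathcal F)=\mathbb E\sup_{\varphi\in\mathcal F}\Big|\sum_{t=1}^n\zeta_t\varphi(Y_t^*)\Big|.$$

Write $\sigma^2=\sup_{\mathcal F}P\varphi^2$, and identify sets with their indicators. Let $r_n$ be the Rademacher average obtained from $R_n$ by replacing $\zeta_t$ with $\varepsilon_t$. Jensen's inequality, the contraction principle and $|\zeta_t|=\int_0^\infty 1\{|\zeta_t|>s\}\,ds$ give

$$r_n\le R_n\le(1+\log n)r_n,\qquad R_n\le\int_0^\infty\mathbb E\,r_{N(s)}\,ds, \tag{2}$$

where $N(s)$ is binomial with parameters $n$ and $e^{-s}$. In particular, if $0<\alpha\le1$ and $r_k\le Ak^\alpha$ for all $k\le n$, then $R_n\le An^\alpha/\alpha$.

**Remark 1.** We use two consequences of (A1). First, if $i\ne j$ and $\varphi$ is bounded and nondecreasing, then $\mathbb E[\varphi(Y_i)\mid Y_j]$ is a nonincreasing function of $Y_j$. Second, for almost every $y$, the other variables are NRD conditionally on $Y_j=y$. The latter follows by taking sections in Definition 1 for rational $s$ and then passing to limits.

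## 3. Estimator and Main Results

Let $\mathcal G$ be any countable family of densities, and let $\mathcal C_{\mathcal G}$ consist of the sets $\{g_1>g_2\}$ with $g_1,g_2\in\mathcal G$. Define

$$\hat G(B)=\frac{\sum_t1_B(Y_t)/\eta(Y_t)}{\sum_t1/\eta(Y_t)}.$$

Following Yatracos [14], let $\hat g$ be the first $g'\in\mathcal G$ that minimizes $\sup_{B\in\mathcal C_{\mathcal G}}|\int_Bg'-\hat G(B)|$ to within $1/n$. Its risk is controlled by our main theorem.

**Theorem 1.** *Assume (A1) and (A2). Let $\mathcal F$ be countable, $R_n=R_n(\mathcal F)$ and $u\ge1$.*

*(a) If $\mathcal F$ is a class of Borel sets and $w$ is a Borel function with $|w|\le1$, then with probability at least $1-e^{-u}$,*

$$Z_n(w\mathcal F)\le L\big(R_n+\sigma\sqrt{nu}+u\big).$$

*(b) If $|\varphi|\le1$ for all $\varphi\in\mathcal F$, then with probability at least $1-e^{-u}$,*

$$Z_n(\mathcal F)\le L\big(R_n\log(en/R_n)+\sigma\sqrt{nu}+u\big).$$

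*(c) If the functions are only integrable, then $\mathbb EZ_n(\mathcal F)\le LR_n\log(2n)$.*

Call a family of Borel functions $W_U:\mathbb R^U\to[0,\infty)$, $U\subset[n]$, *hereditary* if $W_V(y_V)\le W_U(y_U)$ whenever $U\subset V$. An example is the indicator of any property that passes to subsamples. Theorem 1 rests on the next result, which does not need (A2).

**Theorem 2.** *There is a universal $\theta_0\in(0,1/6]$ such that, under (A1), every hereditary family satisfies*

$$\sum_{U\subset[n]}\theta^{|U|}\,\mathbb EW_U(Y_U)\le\sum_{U\subset[n]}(6\theta)^{|U|}\,\mathbb EW_U(Y_U^*),\qquad 0\le\theta\le\theta_0.$$

**Corollary 1.** *Suppose that for each $n$ the sample satisfies (A1) and (A2) with the same $P$.*

*(i) If $\mathcal C$ is a countable $P$-Donsker class of Borel sets, then $n^{-1/2}\sum_t(1_B(Y_t)-P(B))$, $B\in\mathcal C$, is asymptotically equicontinuous for the distance $P(B\triangle B')$. Hence it converges weakly in $\ell^\infty(\mathcal C)$ whenever its finite-dimensional laws converge.*

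*(ii) If $\mathcal F$ is a countable, uniformly bounded $P$-Glivenko–Cantelli class, then $\mathbb EZ_n(\mathcal F)=o(n)$.*

**Corollary 2.** *Under (A1)–(A3),*

$$\mathbb E\|\hat g-g\|_1\le3\inf_{g'\in\mathcal G}\|g'-g\|_1+L\frac{c_2}{c_1}\Big(\frac{R_n(\mathcal C_{\mathcal G})}{n}+\frac1{\sqrt n}\Big).$$

**Remark 2.** The bounds involve only the marginal laws. No mixing or covariance decay is assumed, and $\eta$ need not be monotone. Theorem 2 has no term-by-term version, since the law of $Y_U$ can be singular with respect to that of $Y_U^*$.

**Remark 3.** Example 3 shows that the exponential tail of the multipliers is necessary in (a). We do not know whether the logarithms in (b) and (c) can be removed.

## 4. Examples

**Example 1 (standard families).** Multinomial laws and convolutions of unlike multinomials are NRD [7]. So is sampling without replacement, since raising the observed values leaves fewer large values in the urn. In a Dirichlet vector, $Y_j$ given $Y_S$ is $1-\sum_{t\in S}Y_t$ times a variable of fixed law. A nonsingular Gaussian vector with nonpositive correlations has nonpositive regression coefficients, because the inverses of its principal covariance submatrices are entrywise nonnegative. Quantile transforms of the last two families give NRD samples with any density (1).

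**Example 2 (NA does not suffice).** Let $G_0,\dots,G_n$ be independent standard normal variables, and put

$$U_t=G_t-\frac1n\sum_{s=1}^nG_s,\qquad V_t^\pm=U_t\pm\frac{G_0}{\sqrt n},\qquad Y_t=1\{V_t^+>0\}+1\{V_t^->0\}.$$

For $s\ne t$, all covariances between $V_s^\pm$ and $V_t^\pm$ are nonpositive. The Gaussian covariance inequality [15] therefore shows that the $Y_t$ are NA.

Take $\mathcal F=\{1_{\{1\}}\}$. Almost surely, $Y_t=1$ exactly when $|U_t|<|G_0|/\sqrt n$, so $R_n+\sigma\sqrt n=O(n^{1/4})$. However,

$$n^{-1/2}\sum_t\mathbb P(Y_t=1\mid G_0)\to\sqrt{2/\pi}\,|G_0|\quad\text{in }L^1.$$

Thus $\mathbb EZ_n\ge\sqrt n/L$ for large $n$.

**Example 3 (the multipliers are necessary).** Fix $m\ge2$, $\tau=e^{-4m}$, $N=\lceil\tau^{-2}\rceil$ and $n=mN$. To form a stratum, draw $m$ values without replacement from $4m$ copies each of $-1$ and $1$. Then draw $\Theta\sim\mathrm{Beta}(\tau,12m)$ and replace each value by $0$ independently with probability $\Theta$. Take $N$ independent strata, translate the $r$th by $3r$, and list all $n$ values in uniformly random order.

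We check (A1). Suppose that $a,b,c$ values equal to $-1,0,1$ have been observed in a stratum, and put $k=a+b+c$. The expected number of unobserved $1$'s in it is

$$e(a,b,c)=(m-k)\,\frac{12m+a+c}{\tau+12m+k}\cdot\frac{4m-c}{8m-a-c}.$$

For $k<m$,

$$e(a,b,c)\ge e(a+1,b,c)\ge e(a,b+1,c)\ge e(a,b,c+1)\ge e(a,b,c)-1. \tag{3}$$

Indeed, the middle terms equal $e(a,b,c)$ times $\alpha\beta$, $\alpha$ and $\alpha\beta(1-\frac1{4m-c})$, where

$$\alpha=\Big(1-\frac1{m-k}\Big)\Big(1-\frac1{\tau+12m+k+1}\Big),\qquad \beta=\Big(1+\frac1{12m+a+c}\Big)\Big(1+\frac1{8m-a-c-1}\Big).$$

Now use $1\le\beta\le e^{1/(4m)}$ and $e(a,b,c)\le\frac47(m-k)$.

By (3) and its mirror image, raising one observed value never increases the expected number of unobserved values above any threshold. Two comparable configurations in the support are joined by such moves: sort them and move the largest value first. Hence (A1) holds.

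Let $\mathcal F$ consist of the singletons $\{3r\}$, so that $n\sigma^2\le\tau$. A stratum is entirely zero with probability

$$\mathbb E\Theta^m\ge\tau(m-1)!/(13m)^m\ge\tau^2.$$

Therefore $\mathbb EZ_n\ge(1-e^{-1})(m-1)\ge(\log n)/L$. For the independent sample, the largest count is at least $k\ge2$ with probability at most $N\tau^k/k!\le2/k!$, so its mean is at most $3$. Thus Theorem 1(a) fails for all multipliers with $\mathbb E\max_{t\le n}|\zeta_t|=o(\log n)$.

## 5. Proofs of the Main Results

We begin with seven lemmas. Lemmas 1, 4 and 6 assume (A1). The first is an inequality of spectral independence type [16]. As in [12], it uses the nonnegativity of variance to limit negative dependence.

**Lemma 1.** *For square integrable $\varphi_t(Y_t)$ and $\psi_t(Y_t)$,*

$$\Big|\sum_{i\ne j}\mathrm{Cov}(\varphi_i(Y_i),\psi_j(Y_j))\Big|\le\Big(\sum_t\mathrm{Var}\,\varphi_t(Y_t)\Big)^{1/2}\Big(\sum_t\mathrm{Var}\,\psi_t(Y_t)\Big)^{1/2}.$$

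**Proof.** On the direct sum of the mean-zero subspaces of $L^2(m_t)$, define

$$(T\varphi)_j=-\sum_{i\ne j}\mathbb E[\varphi_i(Y_i)\mid Y_j].$$

This operator is bounded and self-adjoint, and $T\le I$ because variances are nonnegative. By Remark 1, it preserves the cone of tuples of bounded nondecreasing functions. By Chebyshev's covariance inequality, $\langle\varphi,T^k\varphi\rangle\ge0$ for every $\varphi$ in this cone and every $k$.

Taking large odd $k$ shows that the spectral measure of $\varphi$ has no mass below $-1$. The cone spans a dense subspace, so $\|T\|\le1$. □

Write $h(a,b)=(\sqrt a-\sqrt b)^2$ and $Q=[0,1]^2$, and let $kI$ denote the concentric dilate of an interval or rectangle $I$. In Lemmas 2 and 3, $v$ is smooth near $7Q=[-3,4]^2$, $c\ge0$ is a constant, and

$$v_{xx}\le0,\qquad v_{yy}\le0,\qquad \rho:=c-v_{xy}\ge0.$$

The next proof uses the Alexandrov–Bakelman–Pucci contact set method [17].

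**Lemma 2.** *Let $\Sigma=\int_{7Q}(|v_{xx}|+|v_{yy}|)$. There are $x_1\in[-3,-2]$ and $x_2\in[3,4]$ such that the mean $\bar\rho$ of $\rho$ on $[x_1,x_2]\times[-3,4]$ satisfies $\int_Qh(\rho,\bar\rho)\le L\Sigma$.*

**Proof.** Choose $x_1,x_2$ and $y_1\in[0,1]$ with $\int|v_{yy}(x_k,y)|\,dy\le\Sigma$ and $\int|v_{xx}(x,y_1)|\,dx\le\Sigma$. Subtract from $v$ its bilinear interpolant at the corners of $[x_1,x_2]\times[-3,4]$. Then $\rho=\bar\rho-v_{xy}$, and $v\ge0$ on this rectangle by concavity.

Successively, $v\le2\Sigma$ on the vertical sides, $v\le4\Sigma$ on the row $y_1$, and $v\le M:=10\Sigma$ on the rectangle. Hence $|v_x|,|v_y|\le M$ on $3Q$. If $\bar\rho\le4M$, the claim follows from $\int_Q(\rho+\bar\rho)\le2\bar\rho+2M$. Otherwise, rescale so that $\bar\rho=1$ and $M<1/4$.

Put $V(z)=v(z)+|z|^2/2$. Let $\Gamma$ be the compact set of points of $Q$ whose tangent plane lies below $V$ on $3Q$. For $p\in(M,1-M)^2$, the minimum of $V(z)-p\cdot z$ over $3Q$ is attained inside $Q$, so $p\in\nabla V(\Gamma)$. On $\Gamma$, the Hessian of $V$ is positive semidefinite with diagonal entries at most $1$. The area formula gives

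$$1-4M\le\int_\Gamma\det D^2V\le|\Gamma|-\int_\Gamma(\rho-1)^2. \tag{4}$$

For $z_0=(x_0,y_0)\in\Gamma$, let $\tilde v$ be $v$ minus its tangent plane at $z_0$. Then $\tilde v(z)\ge-|z-z_0|^2/2$ on $3Q$, and $\tilde v(x,y_0)\le0$. Thus, for $z=(x,y)\in Q$,

$$\tilde v(z)\le2\tilde v(x,y_0)-\tilde v(x,2y_0-y)\le|z-z_0|^2/2.$$

Cover $Q\setminus\Gamma$ by the maximal closed dyadic squares $K\subset Q$ that miss $\Gamma$. The parent of $K$ contains some $z_0\in\Gamma$. Since $\int_Kv_{xy}$ is the alternating sum of $\tilde v$ over the corners of $K$, we get $\int_K\rho\le17|K|$. By (4),

$$\int_Qh(\rho,1)\le\int_\Gamma(\rho-1)^2+18|Q\setminus\Gamma|\le72M.\qquad\square$$

**Lemma 3.** *If also $|v_x|,|v_y|\le M$ on $7Q$, then for all Borel $A,B\subset[0,1]$,*

$$\int_{A\times B}h(\rho,c)\le LM\sqrt{|A||B|}.$$

**Proof.** Let $\Lambda$ be the best constant in place of $LM$. It is finite because $\rho$ is bounded. Fix $A,B$ of positive measure and $\delta\in(0,1)$.

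Let $O_A$ be the union of the open intervals of $\mathbb R$ in which $A$ has density greater than $\delta$. The maximal inequality gives $|O_A|\le2|A|/\delta$. The maximal dyadic intervals $I\subset[0,1]$ with $9I\subset O_A$ cover almost all of $A$. If such an $I$ is not $[0,1]$, maximality gives

$$|A\cap I|\le18\delta|I|,\qquad |I|\le\mathrm{dist}(x,O_A^c)\le18|I|\quad(x\in7I).$$

In particular, the intervals $7I$ have bounded overlap. Define $O_B$ and the intervals $J$ in the same way.

Let $\lambda$ be a power of two within a factor two of $\sqrt{|A|/|B|}$. Cut each $I\times J$ into congruent rectangles $K=I'\times J'$ with $|I'|=\lambda|J'|$, keeping either $I'=I$ or $J'=J$. The rectangles $7K$ have bounded overlap and lie in $(O_A\times O_B)\cap7Q$.

The integral of $|v_{xx}|$ along a row, and that of $|v_{yy}|$ along a column, is at most $2M$. Rescaling Lemma 2 therefore yields means $\rho_K$ with

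$$\begin{aligned}E:=\sum_K\int_Kh(\rho,\rho_K)&\le L\sum_K\int_{7K}\big(\lambda|v_{xx}|+\lambda^{-1}|v_{yy}|\big)\\&\le LM\big(\lambda|O_B|+\lambda^{-1}|O_A|\big)\le LM\delta^{-1}\sqrt{|A||B|}.\end{aligned}$$

Moreover,

$$\int_{A\times B}h(\rho,c)\le2E+2\sum_K|K\cap(A\times B)|\,h(\rho_K,c).$$

If the uncut side of $K$ is $[0,1]$, integrating $v_{xy}$ in that direction gives $h(\rho_K,c)\le|\rho_K-c|\le M$. These rectangles contribute at most $M|A||B|$ to the last sum.

If the uncut side is $J\ne[0,1]$, then

$$|K\cap(A\times B)|\,h(\rho_K,c)\le36\delta\int_{(A\cap I')\times J}\big(h(\rho,\rho_K)+h(\rho,c)\big).$$

These rectangles contribute at most $36\delta(E+\Lambda\sqrt{|A||O_B|})$. The remaining case is symmetric. Dividing by $\sqrt{|A||B|}$ and taking the supremum gives

$$\Lambda\le LM/\delta+L\sqrt\delta\,\Lambda.$$

A sufficiently small universal $\delta$ finishes the proof. □

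Let $\pi_{ij}$ be the law of $(Y_i,Y_j)$. Define the Hellinger measure

$$dH_{ij}=\big(\sqrt{d\pi_{ij}}-\sqrt{d(m_i\otimes m_j)}\big)^2.$$

**Lemma 4.** *For Borel functions $0\le a_t\le\theta$,*

$$\sum_{i\ne j}\int a_i(x)a_j(y)\,dH_{ij}\le L\theta\sum_t\int a_t\,dm_t.$$

**Proof.** Since $a_ia_j\le\theta\int_0^\theta1\{a_i>s\}1\{a_j>s\}\,ds$, it suffices to treat $a_t=1_{A_t}$ with $\theta=1$.

Let $U_t$ be the uniform variable obtained from $Y_t$ by the distributional transform, with independent randomization at atoms. Then $Y_t$ is a nondecreasing function of $U_t$. By Remark 1, $\mathbb P(U_j\le y\mid U_i)$ is nondecreasing in $U_i$. Hellinger distance does not increase under measurable maps, so it suffices to prove the claim for the $U_t$. The functions

$$\kappa_{ij}(x,y)=xy-\mathbb P(U_i\le x,U_j\le y)$$

are separately concave and vanish on $\partial Q$. Hence they are nonnegative.

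Split each interval $[2^{-r-1},2^{-r}]$, $r\ge1$, and its reflection about $1/2$ into four equal intervals. Let $x_I$ be the centre of a resulting interval $I$. By concavity, on $8I\times8J$,

$$\kappa_{ij}\le4\kappa_{ij}(x_I,x_J),\qquad |I||\partial_x\kappa_{ij}|,\ |J||\partial_y\kappa_{ij}|\le8\kappa_{ij}(x_I,x_J).$$

Put $\lambda_{iI}=(|A_i\cap I|/|I|)^{1/2}$. Lemma 3, rescaled to $I\times J$, gives

$$H_{ij}\big((A_i\cap I)\times(A_j\cap J)\big)\le L\kappa_{ij}(x_I,x_J)\lambda_{iI}\lambda_{jJ}. \tag{5}$$

To justify (5) without smoothness, mollify $\kappa_{ij}$. The mollified densities converge weakly to $\pi_{ij}$, and almost everywhere to the density of its absolutely continuous part. Their square roots are bounded in $L^2$ and so converge in $L^1$. This proves (5) for open sets, and outer approximation gives the general case.

For a finite collection of intervals, put $\xi_i=\sum_I\lambda_{iI}1\{U_i\le x_I\}$. Since $\mathrm{Var}(\sum_i\xi_i)\ge0$,

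$$\sum_{i\ne j}\sum_{I,J}\kappa_{ij}(x_I,x_J)\lambda_{iI}\lambda_{jJ}\le\sum_i\mathrm{Var}\,\xi_i\le8\sum_i\sum_{I,J}\lambda_{iI}\lambda_{iJ}\min(|I|,|J|).$$

The symmetric matrix $\min(|I|,|J|)/\sqrt{|I||J|}$ has bounded row sums. The right side is therefore at most $L\sum_{i,I}\lambda_{iI}^2|I|\le L\sum_i|A_i|$. Summing (5) completes the proof. □

The next lemma lets us choose a favourable observation on which to condition. Its use is modelled on the adaptive orderings in [12] and in the Kleitman–Winston algorithm [18]. Write $\partial_bF(a)=\frac d{ds}F(a+sb)|_{s=0}$.

**Lemma 5.** *Let $F$ be a real functional of tuples $a=(a_t)$ of Borel functions with values in $[0,\theta]$, continuous along pointwise decreasing sequences. Suppose that whenever $F(a)>0$, there is $0\le b\le a$ with $\sum_t\int b_t\,dm_t>0$ and $\partial_bF(a)<0$. Then $F\le0$.*

**Proof.** Suppose that $F(a^0)>0$, and write $\|a\|=\sum_t\int a_t\,dm_t$. Among all $a\le a^{k-1}$ with $F(a)\ge F(a^0)$, choose $a^k$ minimizing $\|a\|$ to within $1/k$. The limit $a$ satisfies $F(a)\ge F(a^0)$, and no tuple below it with this property has smaller norm. For small $s>0$, the tuple $a-sb$ contradicts this. □

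**Lemma 6.** *For Borel functions $0\le a_t\le1/10$, put $\bar a_t=\mathbb Ea_t(Y_t)$ and $v_t=\mathrm{Var}\,a_t(Y_t)$. Then*

$$\log\mathbb E\prod_t(1+a_t(Y_t))\le\sum_t\big(\log(1+\bar a_t)+v_t\big). \tag{6}$$

*Consequently, under (A2), for bounded $\varphi$ and $u>0$,*

$$\mathbb P\Big(\Big|\sum_t(\varphi(Y_t)-P\varphi)\Big|>L\big(\sqrt{nu}\,\|\varphi\|_{L^2(P)}+u\|\varphi\|_\infty\big)\Big)\le2e^{-u}. \tag{7}$$

**Proof.** We use induction on $n$. Let $F(a)$ be the left side of (6) minus the right side, and suppose that $F(a)>0$. Then $\sum_tv_t>0$. Put

$$d_t=a_t-\bar a_t,\qquad z_t=2(1+\bar a_t)d_t,\qquad \psi_t=\frac{d_t}{1+\bar a_t}+d_t^2,$$

$$D_j(y)=\sum_{t\ne j}\big(\mathbb E[\psi_t(Y_t)\mid Y_j=y]-\mathbb E\psi_t(Y_t)\big).$$

Apply the induction hypothesis conditionally on $Y_j=y$. Bound each logarithm by its tangent at $\bar a_t$, and each conditional variance by the conditional mean of $d_t^2$. Since $F(a)>0$, this gives

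$$\frac{\mathbb E[\prod_{t\ne j}(1+a_t(Y_t))\mid Y_j=y]}{\mathbb E\prod_t(1+a_t(Y_t))}\le\frac{e^{D_j(y)}}{1+\bar a_j}.$$

Hence, for $b\ge0$,

$$\partial_bF(a)\le\sum_j\int b_j\frac{e^{D_j}-1-z_j}{1+\bar a_j}\,dm_j.$$

Lemma 1 gives $\sum_j\int a_jD_j\,dm_j\le1.1\sum_jv_j$, whereas

$$\sum_j\int a_j(z_j-z_j^2)\,dm_j\ge(2-0.484)\sum_jv_j.$$

Thus $b_j=a_j1\{D_j<z_j-z_j^2\}$ has positive total integral. As $|z_j|\le0.22$, we have $z_j-z_j^2\le\log(1+z_j)$, so $\partial_bF(a)<0$. Lemma 5 proves (6).

For $|\varphi|\le1$ and $0\le\lambda\le1/25$, take $1+a_t=e^{\lambda(\varphi+1)}$. Then

$$\log\mathbb E\,e^{\lambda\sum_t(\varphi(Y_t)-P\varphi)}\le3n\lambda^2P\varphi^2.$$

Markov's inequality, applied to $\pm\varphi$, gives (7). □

Finally, we record three known results. Here $\gamma_1,\gamma_2$ are Talagrand's functionals, and

$$\gamma(\mathcal H)=\sqrt n\,\gamma_2(\mathcal H,L^2(P))+\gamma_1(\mathcal H,L^\infty(P)).$$

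Up to universal factors, these functionals are monotone under inclusion, subadditive under sums of sets, and nonincreasing under contractions [19].

**Lemma 7.** *(i) (Bednorz and Martynek [20]; see also [19].) If $\mathcal H\subset L^2(P)$ is a finite class of centred functions, then $\mathcal H\subset\mathcal H_1+\mathcal H_2$, where $0\in\mathcal H_1$ and*

$$\gamma(\mathcal H_1)+\mathbb E\sup_{\mathcal H_2}\sum_t|\varphi(Y_t^*)|\le L\,\mathbb E\sup_{\mathcal H}\Big|\sum_t\varphi(Y_t^*)\Big|.$$

*(ii) (Generic chaining [21].) Suppose that $S(\varphi)$ is linear in $\varphi$ and obeys the tail bound in (7). For finite $\mathcal H\ni0$ and $u\ge1$, with probability at least $1-e^{-u}$,*

$$\sup_{\mathcal H}|S|\le L\Big(\gamma(\mathcal H)+\sqrt{nu}\sup_{\mathcal H}\|\varphi\|_{L^2(P)}+u\sup_{\mathcal H}\|\varphi\|_\infty\Big).$$

*Also, $\mathbb E\sup_{\mathcal H}|S|\le L\gamma(\mathcal H)$.*

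*(iii) (Self-bounding functions [22].) Let $V\ge0$ be a function of independent variables, and let $V_t$ not depend on the $t$th variable. If $0\le V-V_t\le1$ and $\sum_t(V-V_t)\le V$, then $\log\mathbb E2^V\le\mathbb EV$.*

### Proof of Theorem 2

For measures with densities $r,r'$, let $\Delta$ be the measure with density

$$\delta(r,r')=\frac{(r-r')^2}{r+r'}=r-3r'+\frac{4r'^2}{r+r'},$$

where $0/0=0$. Fix arbitrary probability laws $P_t$ and put $\Delta_t=\Delta(m_t,P_t)$. Then

$$m_t\le3P_t+\Delta_t. \tag{8}$$

**Part one: the cost of one conditioning.** Let $m_i^{j,y}$ be the law of $Y_i$ given $Y_j=y$. For $0\le a_t\le\theta_0$, now set

$$D_j(y)=\sum_{i\ne j}\int a_i\,d\big[\Delta(m_i^{j,y},P_i)-\Delta_i\big].$$

Let $r,r_0,r_1$ be densities of $\pi_{ij}$, $m_i\otimes m_j$ and $P_i\otimes m_j$ with respect to their sum. Put $q_i=dP_i/d(m_i+P_i)\in[0,1]$, so that $r_1=q_i(r_0+r_1)$. Where the denominators are positive,

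$$\delta(r,r_1)-\delta(r_0,r_1)=(1-4q_i^2)(r-r_0)+4q_i^2\frac{(r-r_0)^2}{r+r_1}.$$

Since $r+r_1\ge q_i(r+r_0)$, the left side is at most $(1-4q_i^2)(r-r_0)+8h(r,r_0)$. This bound is immediate when $r_0+r_1$ or $r+r_1$ vanishes.

Multiply by $a_i(x)a_j(y)$, integrate, and sum over $i\ne j$. Lemma 1 bounds the linear term, and Lemma 4 bounds the other:

$$\sum_j\int a_jD_j\,dm_j\le L\theta_0\sum_j\int a_j\,dm_j. \tag{9}$$

Choose $\theta_0\le1/6$ so that $L\theta_0\le1/4$ in (9).

**Part two: induction.** By adding a constant that later tends to zero, we may assume that $W>0$. Put

$$\Xi(a)=\mathbb E\sum_UW_U(Y_U)\prod_{t\in U}a_t(Y_t).$$

Define $\Xi^*(a)$ in the same way, using independent variables with laws $P_t$. We prove by induction on $n$, for all NRD laws, all $P_t$ and all positive hereditary $W$, that

$$F(a):=\log\Xi(a)-\log\Xi^*(6a)-2\sum_t\int a_t\,d\Delta_t\le0.$$

The case $n=0$ is trivial. Suppose that $F(a)>0$. Then $\sum_t\int a_t\,dm_t>0$, since otherwise $\Xi(a)=W_\emptyset\le\Xi^*(6a)$. By (9), the tuple $b_j=a_j1\{D_j\le1/4\}$ has positive total integral.

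The functions $W_{U\cup\{j\}}(\cdot,y)$ form a hereditary family on $[n]\setminus\{j\}$. Let $\Xi_{j,y}$ and $\Xi^*_{j,y}$ be its generating functions, the first computed conditionally on $Y_j=y$. Heredity gives

$$0<\omega_j(y):=\Xi^*_{j,y}(6a)/\Xi^*(6a)\le1.$$

The induction hypothesis and $F(a)>0$ give, for $m_j$-almost every $y$,

$$\Xi_{j,y}(a)/\Xi(a)\le e^{2D_j(y)}\omega_j(y).$$

Differentiating and using (8), we obtain

$$\begin{aligned}\partial_bF(a)&\le\sum_j\int b_j\omega_j\big(e^{1/2}dm_j-6\,dP_j-2\,d\Delta_j\big)\\&\le(e^{1/2}-2)\sum_j\int b_j\omega_j\,dm_j<0.\end{aligned}$$

Lemma 5 completes the induction. Taking $P_t=m_t$ and $a_t\equiv\theta$ proves the theorem. □

### Proof of Theorem 1

By monotone approximation, we may assume that $\mathcal F$ is finite. The case $R_n=0$ is trivial.

**Part one: counts.** For a finite class $\mathcal C$ of sets, put

$$N_{\mathcal C}=\max_{B\in\mathcal C}\sum_t1_B(Y_t),\qquad S_{\mathcal C}=\mathbb E\max_{B\in\mathcal C}\sum_t|\zeta_t|1_B(Y_t^*).$$

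We claim that

$$\mathbb P\big(N_{\mathcal C}>L(S_{\mathcal C}+u)\big)\le e^{-u}. \tag{10}$$

Let $W_U$ indicate that some $B\in\mathcal C$ contains all the points indexed by $U$. Put $\mathcal D=\{U:W_U(Y_U^*)=1\}$. Theorem 2 gives $\mathbb E(1+\theta_0)^{N_{\mathcal C}}\le\mathbb E|\mathcal D|$.

The family $\mathcal D$ is closed under taking subsets. By Han's inequality, $V=\log_2|\mathcal D|$ and $V_t=\log_2|\{U\in\mathcal D:t\notin U\}|$ satisfy Lemma 7(iii). Thus $\log\mathbb E|\mathcal D|\le\mathbb E\log_2|\mathcal D|$.

For independent standard logistic variables $\xi_t$, an inequality of Barvinok and Samorodnitsky [23] states that

$$\log|\mathcal D|\le\mathbb E_\xi\max_{U\in\mathcal D}\sum_{t\in U}\xi_t.$$

It follows by induction from Jensen's inequality and $\mathbb E\max(\alpha,\beta+\xi_t)=\log(e^\alpha+e^\beta)$. Since $\xi_t$ is stochastically smaller than $|\zeta_t|$, we get $\log\mathbb E(1+\theta_0)^{N_{\mathcal C}}\le2S_{\mathcal C}$. This proves (10).

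**Part two: decomposition.** Assume that $|\varphi|\le1$ on $\mathcal F$. Apply Lemma 7(i) and symmetrization to the centred class, and add the constants $P\varphi$ to the first components. Since $\sqrt n\sup_{\mathcal F}|P\varphi|\le LR_n$, we obtain decompositions $\varphi=\varphi_1+\varphi_2$ with

$$\gamma(\{\varphi_1:\varphi\in\mathcal F\}\cup\{0\})\le LR_n,\qquad n\sup_{\mathcal F}P|\varphi_2|\le LR_n. \tag{11}$$

The process $\sum_t\zeta_t\varphi(Y_t^*)$ obeys the tail bound in (7), by the classical Bernstein inequality. Lemma 7(ii) therefore gives $R_n(\{\varphi_1\})\le LR_n$, and hence $R_n(\{\varphi_2\})\le LR_n$. Symmetrization and contraction [24] yield

$$\mathbb E\sup_{\mathcal F}\sum_t|\zeta_t||\varphi_2(Y_t^*)|\le n\sup_{\mathcal F}P|\varphi_2|+4R_n(\{\varphi_2\})\le LR_n.$$

Thus the classes $\mathcal C_s=\{\{|\varphi_2|>s\}:\varphi\in\mathcal F\}$ satisfy

$$sS_{\mathcal C_s}\le LR_n. \tag{12}$$

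In case (a), let $\chi$ equal $0$ below $1/3$ and $1$ above $2/3$, and be linear in between. In case (b), let $\chi$ be the projection onto $[-1,1]$, and set $w=1$. Put $\tilde\varphi=\chi\circ\varphi_1$. In both cases,

$$|\tilde\varphi|\le1,\qquad |\varphi-\tilde\varphi|\le3|\varphi_2|,\qquad P\tilde\varphi^2\le\sigma^2+LR_n/n.$$

The map $\varphi_1\mapsto w\tilde\varphi$ is $3$-Lipschitz in both norms and fixes $0$. By (7), (11) and Lemma 7(ii), with probability at least $1-e^{-u}/2$,

$$Z_n(\{w\tilde\varphi\})\le L\big(R_n+\sigma\sqrt{nu}+u\big).$$

Also, $nP|\varphi-\tilde\varphi|\le LR_n$. It remains to bound $\sup_{\mathcal F}\sum_t|\varphi-\tilde\varphi|(Y_t)$.

**Part three: the remainder.** In case (a), $|\varphi-\tilde\varphi|\le1\{|\varphi_2|>1/3\}$. Equations (10) and (12) finish the proof.

In case (b), let $l_0=\lceil\log_2(n/R_n)\rceil$, noting that $R_n\le n$. Then

$$|\varphi-\tilde\varphi|\le\min(|\varphi_2|,2)\le\frac{R_n}n+\sum_{l=0}^{l_0}2^{1-l}1\{|\varphi_2|>2^{-l}\}.$$

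Apply (10) to $\mathcal C_{2^{-l}}$ with $u+l+2$ in place of $u$. By (12), the remainder is at most $L((l_0+1)R_n+u)$ with probability at least $1-e^{-u}/2$. This proves (b).

For (c), put $F=\max_{\mathcal F}|\varphi|$ and $b=2R_n$. Jensen's inequality gives $\mathbb E\max_tF(Y_t^*)\le R_n$. For $s\ge b$, we therefore have $\mathbb P(\max_tF(Y_t^*)>s)\le1/2$, which implies

$$nP(F>s)\le2\,\mathbb P\big(\max_tF(Y_t^*)>s\big).$$

Hence the functions $\varphi1\{F>b\}$ contribute at most $4R_n$ to $\mathbb EZ_n$.

The class $\mathcal F'=\{\varphi1\{F\le b\}/b\}$ has $R_n(\mathcal F')\le1/2$ by contraction. Comparing the second and fourth moments of $\sum_t\zeta_t\varphi(Y_t^*)$ gives $\sqrt{nP\varphi^2}\le3R_n(\mathcal F')+1$ for $\varphi\in\mathcal F'$. Integrating (b) yields $\mathbb EZ_n(\mathcal F')\le L\log(2n)$, which proves (c). □

### Proofs of Corollaries 1 and 2

For Corollary 1(i), let $\mathcal E_\delta$ consist of the sets $B\setminus B'$ with $B,B'\in\mathcal C$ and $P(B\triangle B')\le\delta$. Fix $\epsilon>0$. The Rademacher characterization of Donsker classes and the contraction principle [24] give $k_0$ such that $r_k(\mathcal E_\delta)\le\epsilon\sqrt k$ for all $k\ge k_0$ and all small $\delta$. By (2),

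$$R_n(\mathcal E_\delta)\le2\epsilon\sqrt n+k_0(1+\log n).$$

Theorem 1(a) gives $\limsup_nn^{-1/2}\mathbb EZ_n(\mathcal E_\delta)\le L(\epsilon+\sqrt\delta)$. Since $1_B-1_{B'}=1_{B\setminus B'}-1_{B'\setminus B}$, equicontinuity follows. A Donsker class is totally bounded, so the statement on weak convergence follows too.

For (ii), $r_k=o(k)$. Thus $R_n=o(n)$ by (2), and Theorem 1(b) applies.

For Corollary 2, put $w=c_1/\eta$ and $G(B)=\int_Bg$. Since $P(w1_B)=G(B)Pw$ and $w\ge c_1/c_2$,

$$D:=\sup_{B\in\mathcal C_{\mathcal G}}|\hat G(B)-G(B)|\le\frac{c_2}{c_1n}\big(Z_n(w\mathcal C_{\mathcal G})+Z_n(\{w\})\big).$$

Scheffé's identity and the definition of $\hat g$ give $\|\hat g-g\|_1\le3\|g'-g\|_1+4D+2/n$ for every $g'\in\mathcal G$. Take expectations and apply Theorem 1(a). □
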